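\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rz}{\mathsf{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\dzero}{{\rm d}_0}
\newcommand{\din}{{\rm d}_{\rm in}}
\newcommand{\dout}{{\rm d}_{\rm out}}
\newcommand{\Clip}{C^{\star}_{\rm Lip}}
\newcommand{\nrm}[1]{\|#1\|_{\ell^\infty}}

\title{A One-Path Proof of the Stability of\\ Affine Spiking Neural Networks}
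\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Neuman, Dold, and Petersen that spiking neural networks with positive synaptic weights and affine encoders and decoders are Lipschitz continuous in their parameters. The proof rests on one observation: when a neuron fires, the contributions of its synapses add up to the threshold, so no change of parameters can increase all the nonzero contributions. This reduces the comparison of two networks to a single directed path, along which spike times are explicit sums. We obtain the theorem with its original hypotheses and constants, and we deduce the accompanying generalization bound, which is logarithmic in the depth, from Hoeffding's inequality.
\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) compute with the times at which their neurons fire \cite{Maass}. These times are defined implicitly, by a threshold condition, and they can jump when the parameters move. Such jumps are an obstacle both to training and to the usual generalization arguments.

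Neuman, Dold, and Petersen \cite{NDP} removed this obstacle for \emph{affine SNNs}, in which a network with linear responses and positive weights is placed between two affine maps. Their central result, \cite[Theorem~3.6]{NDP}, is a Lipschitz estimate in all the parameters, with a constant that grows only linearly with the depth. It leads to a generalization bound that is logarithmic in the depth \cite[Theorem~4.3]{NDP}. (Statement numbers refer to the arXiv version.)

The original proof of the Lipschitz estimate uses five auxiliary lemmas. Three of them perturb, in turn, the incoming spike times, the delays, and the weights of one neuron. Each treats ordered perturbations first, and the one for weights also sorts the incoming spikes and compares two sets of active synapses. A fourth lemma splits the graph into layers so that the errors can be propagated, and a fifth bounds the size of the output.

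In this note, one pigeonhole argument replaces all five. We proceed as follows.
\begin{enumerate}
\item Given two networks and a neuron, we find a path along which the spike time in the first network \emph{equals} an explicit sum, and the spike time in the second is \emph{at most} the corresponding sum (Lemma~\ref{lem:path}).
\item The equality bounds the size of the output. Subtracting it from the inequality bounds the effect of changing inputs, delays, and weights together (Proposition~\ref{prop:core}). Inserting the affine maps gives \cite[Theorem~3.6]{NDP} (Theorem~\ref{thm:lip}).
\item A grid in parameter space then gives \cite[Theorem~4.3]{NDP} (Theorem~\ref{thm:gen}).
\end{enumerate}
The first two steps use only the definition of a spike time. The third also uses Hoeffding's inequality.

\subsection{Related work}

\paragraph{Spiking neural networks.}
The closest work is \cite{NDP}, to which the model and both theorems are due. Two of our ingredients also have counterparts there. The proof of \cite[Theorem~3.1]{NDP} walks backwards through the graph, at each step choosing the predecessor whose spike time has moved the most, after a single-neuron estimate has been established. The proof of \cite[Lemma~A.3]{NDP} uses the fact that no synapse contributes more than the threshold. Our contribution is the rule for choosing the predecessor, which makes a prior single-neuron estimate unnecessary. We have not found this rule in the literature on SNNs.

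The dependence of spike times on the inputs was studied by Singh, Fono, and Kutyniok \cite{SFK}. For positive weights, Singh, Mont\'ufar, and Kutyniok \cite[Proposition~4.1]{SMK} write a spike time as a minimum of affine functions indexed by the nonempty sets of incoming synapses, and use this to count regions. Their formula could also shorten the single-neuron estimates of \cite{NDP}. One would then derive the formula, compare its quotients of weighted sums for two weight vectors, propagate the error, and bound the output separately. For a different response function, Dold and Petersen \cite{DP} prove Lipschitz continuity on regions where the active subnetwork is fixed, and discuss when it holds globally. Our argument needs neither a formula for the spike time nor a decomposition into regions.

\paragraph{General techniques.}
The threshold condition is a weighted form of the water-filling equation \cite[Example~5.2]{BV}, and we borrow from that setting the view of the synaptic contributions as shares of a fixed budget. Nonexpansiveness in the input spike times alone is an instance of the Crandall--Tartar principle for monotone maps that commute with translations \cite{CT}, which we do not need. The passage from a Lipschitz parametrization to a generalization bound is standard; see, for example, \cite{BGJ}.

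\section{Notions of spiking neural networks}\label{sec:model}

We recall the model of \cite{NDP}, first the spiking part and then the affine maps. Throughout, $\varrho(y)\coloneqq\max\{y,0\}$, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Spiking neural network model}

A \emph{network graph} $G=(V,E)$ is a finite directed acyclic graph without isolated nodes. Its $\din$ \emph{input nodes} are those with no incoming edge, and its $\dout$ \emph{output nodes} are those with no outgoing edge. Its \emph{depth} $\sfL$ is the largest number of edges on a directed path. We fix $G$ for the rest of the note.

\begin{definition}\label{def:snn}
A positive SNN is a triple $\Phi=(G,\mathsf{W},D)$ with weights $\mathsf{W}=(\w_e)_{e\in E}\in(0,\infty)^E$ and delays $D=(d_e)_{e\in E}\in[0,\infty)^E$. Given spike times $t\in\R^{\din}$ at the input nodes, the spike time $t_v$ of any other node $v$ is the solution of
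\begin{equation}\label{eq:fire}
\sum_{e=(u,v)\in E}\w_e\,\varrho(t_v-t_u-d_e)=1,
\end{equation}
where the sum runs over the edges entering $v$. The realization $\Rz(\Phi)(t)\in\R^{\dout}$ is the vector of spike times at the output nodes.
\end{definition}

As a function of $t_v$, the sum in \eqref{eq:fire} is continuous, vanishes up to the time $\min_{e=(u,v)}(t_u+d_e)$, and then increases strictly to infinity. Hence \eqref{eq:fire} determines all spike times uniquely, one node after another in a topological order.

\subsection{Affine encoders and decoders}

\begin{definition}
An affine SNN $\Psi$ consists of a positive SNN $\Phi$, matrices $W_{\rm in}\in\R^{\din\times\dzero}$ and $W_{\rm out}\in\R^{{\rm d}_1\times\dout}$, and vectors $b_{\rm in}\in\R^{\din}$ and $b_{\rm out}\in\R^{{\rm d}_1}$. Its realization is
\[
\Rz(\Psi)(x)\coloneqq W_{\rm out}\,\Rz(\Phi)(W_{\rm in}x+b_{\rm in})+b_{\rm out},\qquad x\in\R^{\dzero}.
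\]
For ${\rm d}_1=1$, its clipped realization is $\Rz_{[0,1]}(\Psi)\coloneqq\min\{1,\max\{0,\Rz(\Psi)\}\}$.
\end{definition}

A tilde marks the parameters and spike times of a second network with the same graph and the same dimensions. We write
\[
\nrm{\Phi-\widetilde\Phi}\coloneqq\max_{e\in E}\,\max\big\{|\w_e-\tilde\w_e|,\,|d_e-\tilde d_e|\big\}.
\]

\section{Lipschitz continuity of affine spiking neural networks}\label{sec:lip}

We begin with the lemma on which everything rests. Its proof is in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Let $\Phi$, $\widetilde\Phi$ be positive SNNs with input spike times $t,\tilde t\in\R^{\din}$, respectively. For every node $v$ there are a directed path $\gamma$ from an input node $s$ to $v$ and numbers $p_e\in(0,1]$, indexed by the edges of $\gamma$, such that
\begin{equation}\label{eq:path}
t_v=t_s+\sum_{e\in\gamma}\Big(d_e+\frac{p_e}{\w_e}\Big)
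\qquad\text{and}\qquad
\tilde t_v\le\tilde t_s+\sum_{e\in\gamma}\Big(\tilde d_e+\frac{p_e}{\tilde\w_e}\Big).
\end{equation}
\end{lemma}

The same path and the same numbers $p_e$ appear in both relations, so the two can be subtracted term by term. This gives the next statement; see Appendix~\ref{app:core}.

\begin{proposition}\label{prop:core}
For all positive SNNs $\Phi$, $\widetilde\Phi$ and all $t,\tilde t\in\R^{\din}$,
\begin{align}
\nrm{\Rz(\Phi)(t)}&\le\nrm{t}+\sfL\max_{e\in E}\Big(d_e+\frac1{\w_e}\Big),\label{eq:size}\\
\nrm{\Rz(\Phi)(t)-\Rz(\widetilde\Phi)(\tilde t)}&\le\nrm{t-\tilde t}+\sfL\max_{e\in E}\Big(|d_e-\tilde d_e|+\Big|\frac1{\w_e}-\frac1{\tilde\w_e}\Big|\Big).\label{eq:diff}
\end{align}
\end{proposition}

\begin{remark}
Estimate \eqref{eq:diff} needs no lower bound on the weights. If all weights are at least $\sfb>0$, then $|1/\w_e-1/\tilde\w_e|\le|\w_e-\tilde\w_e|/\sfb^2$, so that
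\begin{equation}\label{eq:diffb}
\nrm{\Rz(\Phi)(t)-\Rz(\widetilde\Phi)(\tilde t)}\le\nrm{t-\tilde t}+\sfL\Big(1+\frac1{\sfb^2}\Big)\nrm{\Phi-\widetilde\Phi}.
\end{equation}
For $t=\tilde t$, this is \cite[Proposition~3.2]{NDP}.
\end{remark}

\begin{remark}
Both estimates are sharp, as a variant of \cite[Remark~3.3]{NDP} shows. If $G$ is a single path, then $\Rz(\Phi)(t)=t+\sum_e(d_e+1/\w_e)$, and \eqref{eq:size} is an equality for $t\ge0$ and identical edges. Now give $\Phi$ the weights $\sfb$ and delays $h>0$, and give $\widetilde\Phi$ the weights $\sfb+h$ and delays $0$. For $t=\tilde t$, both sides of \eqref{eq:diff} equal $\sfL h\big(1+\frac1{\sfb(\sfb+h)}\big)$. Letting $h\to0$ shows that the constant in \eqref{eq:diffb} cannot be lowered either.
\end{remark}

We can now state the main theorem, which is proved in Appendix~\ref{app:lip}.

\begin{theorem}[{\cite[Theorem~3.6]{NDP}}]\label{thm:lip}
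Let $\sfb,\sfB>0$, and let $\Psi$, $\widetilde\Psi$ be affine SNNs on $G$ whose synaptic weights are all at least $\sfb$ and whose delays are all at most $\sfB$. Denote by $W^\star_{\rm in}$, $W^\star_{\rm out}$, and $b^\star_{\rm in}$ the larger of the two values that $\|W_{\rm in}\|_F$, $\|W_{\rm out}\|_F$, and $\nrm{b_{\rm in}}$, respectively, take in these networks. Then every $x\in\R^{\dzero}$ satisfies
\[
\nrm{\Rz(\Psi)(x)-\Rz(\widetilde\Psi)(x)}\le B_1+B_2,
\]
where
\begin{align*}
B_1&\coloneqq\dout^{1/2}\,W^\star_{\rm out}\Big(\dzero^{1/2}\|W_{\rm in}-\widetilde W_{\rm in}\|_F\nrm{x}+\nrm{b_{\rm in}-\tilde b_{\rm in}}+\sfL\Big(1+\frac1{\sfb^2}\Big)\nrm{\Phi-\widetilde\Phi}\Big),\\
B_2&\coloneqq\dout^{1/2}\,\|W_{\rm out}-\widetilde W_{\rm out}\|_F\Big(\dzero^{1/2}W^\star_{\rm in}\nrm{x}+b^\star_{\rm in}+\sfL\Big(\frac1{\sfb}+\sfB\Big)\Big)+\nrm{b_{\rm out}-\tilde b_{\rm out}}.
\end{align*}
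\end{theorem}

\section{Generalization bounds for affine spiking neural networks}\label{sec:gen}

We turn to the consequence for learning. Let $\mathcal D$ be a probability distribution on $[0,1]^{\dzero}\times[0,1]$, and let $S=(x_i,y_i)_{i=1}^m\sim\mathcal D^m$. The risk and the empirical risk of a function $g$ are
\[
\risk(g)\coloneqq\mathbb E_{(x,y)\sim\mathcal D}\,|g(x)-y|^2
\qquad\text{and}\qquad
\widehat\risk_S(g)\coloneqq\frac1m\sum_{i=1}^m|g(x_i)-y_i|^2.
\]
Fix $0<\sfb\le1\le\sfB$ and ${\rm d}_1=1$. Let $\mathcal P$ be the set of affine SNNs on $G$ with synaptic weights in $[\sfb,\sfB]$, delays in $[0,\sfB]$, and all entries of $W_{\rm in}$, $b_{\rm in}$, $W_{\rm out}$, $b_{\rm out}$ in $[-\sfB,\sfB]$. As in \cite{NDP}, put
\begin{align*}
\sfM&\coloneqq\din\dzero+2\#E+\dout,\\
\Clip&\coloneqq\dout\Big(2\din^{1/2}\dzero\sfB+\sfB\sfL\Big(1+\frac1{\sfb^2}\Big)+2\sfB+\sfL\Big(\frac1{\sfb}+\sfB\Big)\Big)+1.
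\end{align*}
The following theorem is proved in Appendix~\ref{app:gen}.

\begin{theorem}[{cf.\ \cite[Theorem~4.3]{NDP}}]\label{thm:gen}
Let $m\in\N$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\Psi\in\mathcal P$ simultaneously satisfy
\[
\big|\risk(\Rz_{[0,1]}(\Psi))-\widehat\risk_S(\Rz_{[0,1]}(\Psi))\big|
\le\sqrt{\frac{2\big(\sfM\log(m\lceil16\sfB\Clip\rceil)+\log(2/\delta)\big)}{m}}.
\]
\end{theorem}

\begin{remark}
The statement in \cite{NDP} is one-sided and assumes a lower bound on $m$, which is not needed here. Note also that $\sfM$, used in \cite{NDP} as the dimension of $\mathcal P$, does not count the $\din+1$ entries of $b_{\rm in}$ and $b_{\rm out}$. Our proof counts them and still gives the stated bound with the same $\sfM$.
\end{remark}

\section{Discussion}

The proof shows where each feature of Theorem~\ref{thm:lip} comes from. The depth enters linearly because a path has at most $\sfL$ edges. The number of synapses entering a neuron plays no role because only one of them is followed. The factor $1/\sfb^2$ is the cost of passing from the reciprocal weights, in which positive SNNs are globally Lipschitz, to the weights themselves. Finally, positivity makes the synaptic contributions nonnegative, which is what the pigeonhole step requires. With negative weights, continuity can fail \cite[Appendix~B]{NDP}.

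\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

If $v$ is an input node, take the path with no edges. Otherwise, for each edge $e=(u,v)$ entering $v$, put
\[
p_e\coloneqq\w_e\,\varrho(t_v-t_u-d_e)
\qquad\text{and}\qquad
\tilde p_e\coloneqq\tilde\w_e\,\varrho(\tilde t_v-\tilde t_u-\tilde d_e).
\]
By \eqref{eq:fire}, each of these two families is nonnegative and sums to $1$. Hence some edge $e=(u,v)$ has
\[
0<p_e\le1\qquad\text{and}\qquad\tilde p_e\le p_e,
\]
since otherwise the $\tilde p_e$ over the edges with $p_e>0$ would already sum to more than $1$. For this edge, $p_e>0$ and $y\le\varrho(y)$ give, respectively,
\[
t_v-t_u=d_e+\frac{p_e}{\w_e}
\qquad\text{and}\qquad
\tilde t_v-\tilde t_u\le\tilde d_e+\frac{\tilde p_e}{\tilde\w_e}\le\tilde d_e+\frac{p_e}{\tilde\w_e}.
\]
Repeat the step at $u$, and so on. As $G$ is finite and acyclic, we arrive at an input node $s$. Summing over the chosen edges gives \eqref{eq:path}. \qed

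\subsection{Proof of Proposition~\ref{prop:core}}\label{app:core}

Apply Lemma~\ref{lem:path} to an output node $v$. The path has at most $\sfL$ edges and $0<p_e\le1$, so the equality in \eqref{eq:path} gives \eqref{eq:size}. Subtracting the equality from the inequality gives
\[
\tilde t_v-t_v\le\tilde t_s-t_s+\sum_{e\in\gamma}\Big(\tilde d_e-d_e+p_e\Big(\frac1{\tilde\w_e}-\frac1{\w_e}\Big)\Big),
\]
which is at most the right-hand side of \eqref{eq:diff}. Exchanging the two networks and their inputs gives the same bound for $t_v-\tilde t_v$. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

By the Cauchy--Schwarz inequality, a matrix $A$ with $n$ columns satisfies
\begin{equation}\label{eq:cs}
\nrm{Ay}\le n^{1/2}\|A\|_F\nrm{y}.
\end{equation}
Let $z\coloneqq\Rz(\Phi)(W_{\rm in}x+b_{\rm in})$ and $\tilde z\coloneqq\Rz(\widetilde\Phi)(\widetilde W_{\rm in}x+\tilde b_{\rm in})$. Combining \eqref{eq:cs} with \eqref{eq:diffb} and with \eqref{eq:size}, we get
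\begin{align*}
\nrm{z-\tilde z}&\le\dzero^{1/2}\|W_{\rm in}-\widetilde W_{\rm in}\|_F\nrm{x}+\nrm{b_{\rm in}-\tilde b_{\rm in}}+\sfL\Big(1+\frac1{\sfb^2}\Big)\nrm{\Phi-\widetilde\Phi},\\
\nrm{z}&\le\dzero^{1/2}W^\star_{\rm in}\nrm{x}+b^\star_{\rm in}+\sfL\Big(\frac1{\sfb}+\sfB\Big).
\end{align*}
Now write
\[
\Rz(\Psi)(x)-\Rz(\widetilde\Psi)(x)=\widetilde W_{\rm out}(z-\tilde z)+\Big[(W_{\rm out}-\widetilde W_{\rm out})z+b_{\rm out}-\tilde b_{\rm out}\Big].
\]
By \eqref{eq:cs}, the first term has $\ell^\infty$-norm at most $B_1$, and the bracket has $\ell^\infty$-norm at most $B_2$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

We use Hoeffding's inequality \cite{Hoeffding} in the following form: for every $\tau>0$, the average of $m$ i.i.d.\ random variables with values in $[0,1]$ differs from its expectation by more than $\tau$ with probability at most $2e^{-2m\tau^2}$.

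Suppose that corresponding scalar parameters of $\Psi,\widetilde\Psi\in\mathcal P$ differ by at most $r$, and let $x\in[0,1]^{\dzero}$. Bounding each Frobenius norm entrywise, the quantities in Theorem~\ref{thm:lip} satisfy
\[
B_1\le\dout\sfB\Big(\din^{1/2}\dzero+1+\sfL\Big(1+\frac1{\sfb^2}\Big)\Big)r,
\qquad
B_2\le\dout\Big(\din^{1/2}\dzero\sfB+\sfB+\sfL\Big(\frac1{\sfb}+\sfB\Big)\Big)r+r.
\]
These bounds add up to $\Clip r$. Clipping is $1$-Lipschitz, and $a\mapsto|a-y|^2$ is $2$-Lipschitz on $[0,1]$ for $y\in[0,1]$. So replacing $\Psi$ by $\widetilde\Psi$ changes each of the two risks by at most $2\Clip r$, and changes
\[
\Delta(\Psi)\coloneqq\big|\risk(\Rz_{[0,1]}(\Psi))-\widehat\risk_S(\Rz_{[0,1]}(\Psi))\big|
\]
by at most $4\Clip r$.

Put $K\coloneqq m\lceil16\sfB\Clip\rceil$ and $\Lambda\coloneqq\sfM\log K+\log(2/\delta)$, and note that $\Lambda\ge1$. A network in $\mathcal P$ has $\sfM+\din+1\le2\sfM$ scalar parameters, each ranging over an interval of length at most $2\sfB$. Cut each interval into $K$ equal parts and take the midpoints. This gives a grid of at most $K^{2\sfM}$ networks in $\mathcal P$, and every $\Psi\in\mathcal P$ is within $r=\sfB/K\le1/(16m\Clip)$ of one of them in every parameter.

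By Hoeffding's inequality and a union bound, $\Delta\le\sqrt{\Lambda/m}$ on the whole grid, except with probability at most $2K^{2\sfM}e^{-2\Lambda}=\delta^2/2\le\delta$. Outside this exceptional event, every $\Psi\in\mathcal P$ satisfies
\[
\Delta(\Psi)\le\sqrt{\frac\Lambda m}+\frac1{4m}\le\frac54\sqrt{\frac\Lambda m}\le\sqrt{\frac{2\Lambda}{m}},
\]
which is the asserted bound. \qed

\end{document}
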